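\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newcommand{\esp}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Parameter-Free Optimal Quantization for Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantizer that loses the least Fisher information normally depends on the parameter being estimated, so it is tuned by feedback. In this paper, we determine all the smooth models for which this is unnecessary at high resolution. For a scalar parameter $x$, one sequence of quantizers is asymptotically optimal at every $x$ if and only if the density has the quartic form $g(y)[1+\theta(x)T(y)]^4/Z(x)$. For a $d$-dimensional parameter and measurements of dimension at least $d$, the densities are $g(y)[1+a(x)\cdot\xi(y)]^2/Z(x)$, with $a$ and $\xi$ on the $d$-sphere. The cells are arbitrary in both cases. We also find a gap in the benefit of tuning. For scalar measurements with bounded support and monotone score, the best fixed $N_B$-bit quantizer falls short of a tuned one by an amount of order $2^{-2N_B}$ outside the quartic class, and of order exactly $2^{-6N_B}$ inside it, with an explicit constant.
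\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors} that report over a limited link must quantize what they measure. When the purpose is to estimate a parameter, the best quantizer is tuned to the value of that parameter. The fusion center must then send its current estimate back, and the sensors must be reprogrammable. It is therefore useful to know when a quantizer chosen once and for all does equally well.

The loss of Fisher information (FI) under fine quantization at a \emph{given} parameter value is studied in \cite{Poor,PF,FP}, and a Bayesian version in \cite{Marano}. Farias and Brossier \cite{FB} obtain the optimal density of quantization intervals,
\begin{equation}
\lambda^\star(y;x)\propto\left|\frac{\partial^2\log f(y;x)}{\partial x\,\partial y}\right|^{2/3}f^{1/3}(y;x).
\label{lambda}
\end{equation}
They note that it depends on the unknown $x$ in their location and scale examples, and they track it with adaptive algorithms, as is also done in \cite{Papa,FBadapt}.

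Without feedback, worst-case designs are given in \cite{VTS,Kar}. The closest impossibility result is due to Kipnis and Duchi \cite{KD}. For one-bit location estimation in a class of symmetric log-concave noises, they show that non-adaptive quantizers made of boundedly many intervals reach the adaptive efficiency at only finitely many parameter values.

These works start from a model and look for a quantizer. We ask instead which models have an optimal quantizer that does not depend on the parameter. To our knowledge this question has not been studied. Requiring (\ref{lambda}) to be independent of $x$ gives Liouville's equation, whose solutions are fourth powers. We prove that these solutions are the complete answer among all measurable quantizers, and we extend the answer to vector parameters (Theorem~\ref{th1}). The extension does not require the optimal cell shapes, which are unknown in general. The result is then applied to location, scale, exponential and phase models.

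Finally, we compute what tuning still gains in the exceptional scalar models. The term of order $N^{-4}$, where $N$ is the number of cells, cancels as well, but the term of order $N^{-6}$ never does (Theorem~\ref{th2}).

\section{Asymptotic characterization}
\label{sec:char}
A parameter $x$ in a connected open set $\mathcal X\subset\R^d$ is estimated from independent measurements. Each has law $P_x$ and probability density function (PDF) $f(y;x)$ on a connected open set $\mathcal Y\subset\R^m$, with $m\ge d$. A quantizer is any Borel map $Q:\mathcal Y\to\{1,\dots,N\}$. We write $S(y;x)=\nabla_x\log f(y;x)$ for the score and make three assumptions.
\begin{enumerate}[{A}1)]
\item $f$ is positive and $C^\infty$ in $(y,x)$.
\item For each $x$, the score has a finite moment of some order larger than $2$, and probabilities can be differentiated under the integral sign.
\item For each $x$, the matrix $\partial S/\partial y$ has rank $d$ for almost every $y$. In particular, $S$ has a density.
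\end{enumerate}

Let $I_c$ and $I_q$ be the FI matrices before and after quantization. Let $W(x)$ be a continuous positive definite weight, which plays no role when $d=1$. The score of the quantized measurement is $\esp_x[S\,|\,Q]$, so the loss is
\begin{align}
L(Q;x)&=\operatorname{tr}\left[W(I_c-I_q)\right]\nonumber\\
&=\esp_x\left|W^{1/2}\left(S-\esp_x[S\,|\,Q]\right)\right|^2.
\label{loss}
\end{align}
Its infimum $L_N^\star(x)$ over quantizers with $N$ cells is the benchmark for adaptive schemes. A sequence $(Q_N)$ is called \emph{universal} if
\begin{equation}
L(Q_N;x)/L_N^\star(x)\longrightarrow1
\label{univ}
\end{equation}
for every $x\in\mathcal X$. We address two questions:
\begin{enumerate}[i)]
\item which models have a universal sequence?
\item In these models, how much is still gained by tuning the quantizer to $x$?
\end{enumerate}
The first is answered in this section and the second in Sec.~\ref{sec:gain}.

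\subsection*{Optimal loss at a known parameter}
By (\ref{loss}), $L_N^\star(x)$ is the least mean squared error of an $N$-point quantizer of $W^{1/2}S$. This reduction is well known \cite{PF,VTS,BHO}. Put $r=d/(d+2)$ and $\|p\|_r=(\int p^r)^{1/r}$. Zador's theorem \cite[Th.~6.2]{GL} states that, if $p\ge0$ is integrable on $\R^d$ and has a finite moment of order larger than $2$, then
\begin{equation}
N^{2/d}\inf_{|\mathcal C|\le N}\int\dist(s,\mathcal C)^2p(s)\dd s\longrightarrow c_d\|p\|_r<\infty.
\label{zador}
\end{equation}
Here $c_d>0$ depends only on $d$, and $c_1=1/12$. The same limit holds for densities on the unit sphere $\mathbb S^d\subset\R^{d+1}$ with the geodesic distance \cite[Th.~1.4]{Iac}. In particular, $L_N^\star(x)$ has order $N^{-2/d}$.

\subsection*{Quartic families}
For $m=d=1$, the density (\ref{lambda}) is independent of $x$ when $(\partial_x\partial_y\log f)^2f$ is a function of $x$ times a function of $y$. After a change of variables this is the equation of Liouville \cite{Liou}, and his solution suggests the following definition.

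A family is \emph{quartic} if
\begin{equation}
f(y;x)=\frac{g(y)\left[1+a(x)\cdot\xi(y)\right]^2}{Z(x)}.
\label{quartic}
\end{equation}
Here $a:\mathcal X\to\mathbb S^d$ is smooth with Jacobian $Da$ of rank $d$, the function $g$ is a PDF, and $\xi:\mathcal Y\to\mathbb S^d$ has a density $\gamma$ on the sphere when $Y\sim g$. The name comes from the identity $4(1+a\cdot\xi)^2=|\xi+a|^4$. The weight is \emph{matched} to (\ref{quartic}) if
\begin{equation}
W(x)=\omega(x)\,(Da^TDa)^{-1},\qquad\omega(x)>0.
\label{matched}
\end{equation}
Every weight is matched when $d=1$.

In the next three subsections we suppose that (\ref{univ}) holds along an infinite set of values of $N$, for all $x$ in a countable dense set $\mathcal D\subset\mathcal X$. We deduce (\ref{quartic}) and (\ref{matched}).

\subsection*{Reduction to $d$ dimensions}
Fix $x_0\in\mathcal D$ and define
\[
t(y)=W(x_0)^{1/2}S(y;x_0),\qquad u(y;x)=\log\frac{f(y;x)}{f(y;x_0)}.
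\]
The set where $t$ has a differential of rank $d$ is open and has full measure. Cover it by countably many charts $B_k$ with coordinates $(t,\zeta)$, where $t$ ranges over an open box $O_k$ and $\zeta$ over an open box of $\R^{m-d}$.

We claim that $u$ does not depend on $\zeta$. Suppose that $\partial_\zeta S(\cdot;x)\neq0$ at some point, with $x\in\mathcal D$. Near that point, $t$ and one component of $W(x)^{1/2}S(\cdot;x)$ are $d+1$ coordinates of a chart, and both PDFs are bounded below. Hence $L(Q_N;x_0)+L(Q_N;x)$ is at least a constant times the $N$-point distortion of a $(d+1)$-dimensional cube, which has order $N^{-2/(d+1)}$. This contradicts (\ref{univ}).

By continuity, $\partial_\zeta\nabla_xu=0$ for all $x$. Since $u(\cdot;x_0)=0$, we obtain $u=u_k(t;x)$ on $B_k$, with $u_k$ smooth.

Different charts may carry the same likelihood functions, and these must be counted only once. Let $A_k^0$ be the set of $y\in\mathcal Y$ such that $t(y)\in O_k$ and
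\[
S(y;x)=\nabla_xu_k(t(y);x)\quad\text{for all }x\in\mathcal D,
\]
and let $A_k=A_k^0\setminus\bigcup_{l<k}A_l^0$. As $B_k\subset A_k^0$, the disjoint sets $A_k$ cover almost all of $\mathcal Y$. On $A_k$ we have $u(y;x)=u_k(t(y);x)$ for all $x$. Let $p_k$ be the density of the image under $t$ of $P_{x_0}$ restricted to $A_k$. The corresponding density under $P_x$ is $p_ke^{u_k}$.

\subsection*{Loss at two parameter values}
Fix a second point $x\in\mathcal D$ and define, on $O_k$,
\[
s_k(t)=W(x)^{1/2}\nabla_xu_k(t;x),\qquad G_k=e^{u_k}(Ds_k)^TDs_k.
\]
For a family $H=(H_k)$ of positive semidefinite matrix functions, put
\[
\Phi(H)=c_d\Big[\sum_k\int_{O_k}\big(p_k\det H_k^{1/d}\big)^r\dd t\Big]^{1/r}.
\]
This functional is familiar from quantization with locally quadratic distortion \cite{LCG}. We will prove that
\begin{gather}
\lim N^{2/d}\left[L_N^\star(x_0)+L_N^\star(x)\right]\le\Phi(\Id)+\Phi(G),\label{up}\\
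\liminf N^{2/d}\left[L(Q_N;x_0)+L(Q_N;x)\right]\ge\Phi(\Id+G).\label{low}
\end{gather}

\subsubsection*{Proof of (\ref{up})}
By A3 and Sard's theorem, the critical points of $s_k$ carry no mass. The density $p$ of $W(x)^{1/2}S$ under $P_x$ is therefore the sum of $p_ke^{u_k}/|\det Ds_k|$ over all $k$ and all preimages. Subadditivity of the $r$th power and a change of variables give
\[
\int p^r\le\sum_k\int(p_ke^{u_k})^r\,|\det Ds_k|^{1-r}\dd t.
\]
Since $1-r=2r/d$, this says that $c_d\|p\|_r\le\Phi(G)$. At $x_0$ the matrix $G_k$ is the identity. Now (\ref{up}) follows from (\ref{zador}).

\subsubsection*{Proof of (\ref{low})}
Fix $\eta\in(0,1)$. By continuity, each $O_k$ can be split into countably many small cubes $K$ with the following property. There are a number $\rho>0$ and a constant matrix $H$ such that $\rho\le e^{u_k}$ and $H\succeq(1-\eta)(\Id+G_k)$ on $K$, and
\begin{equation}
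|t-t'|^2+\rho|s_k(t)-s_k(t')|^2\ge|t-t'|_H^2
\label{pair}
\end{equation}
for $t,t'\in K$, where $|e|_H^2=e^THe$. Keep finitely many pairs $(k,K)$ and number them $j=1,\dots,J$. They define disjoint events $E_j=A_k\cap\{t\in K\}$. Give the label $j$ to the points of $E_j$, and the label $0$ to all other points.

The losses tend to zero and the laws are mutually absolutely continuous. So each $S(\cdot;x')$ with $x'\in\mathcal D$ is a limit in $P_{x_0}$-probability of functions of $Q_N$. The class of such limits is closed under continuous operations and under limits in probability. By the monotone class theorem, it contains every Borel function of $(S(\cdot;x'))_{x'\in\mathcal D}$, and in particular the label. We can thus label the cells of $Q_N$ so that the set $F_N$ of points labeled differently from their cell satisfies $P_{x_0}(F_N)\to0$.

Let $q$ be a cell with label $j\ge1$. It contributes to the sum of the two losses at least
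\[
\min_{b,b'}\int_{q\cap E_j}\left(|t-b|^2+\rho|s_k(t)-b'|^2\right)\mathrm dP_{x_0}.
\]
A variance is half the mean squared difference of two independent copies. By (\ref{pair}), the last expression is therefore at least $\min_b\int_{q\cap E_j}|t-b|_{H_j}^2\dd P_{x_0}$. Hence the sum of the two losses is at least
\[
\sum_j\int_{E_j\setminus F_N}\dist_{H_j}(t,\mathcal C_j)^2\dd P_{x_0},
\]
for some sets $\mathcal C_j$ with $\sum_j|\mathcal C_j|\le N$.

Fix $\sigma>0$ and add to each $\mathcal C_j$ a regular grid of about $\sigma N$ points of its cube. This lowers the integrands and makes them $O(N^{-2/d})$. We can then put $F_N$ back at a cost of $o(N^{-2/d})$. The enlarged sets have sizes $n_j\to\infty$. By (\ref{zador}), the $j$th integral is at least
\[
(c_d-o(1))\,\alpha_j^{1/r}n_j^{-2/d},\qquad\alpha_j=\int_{K_j}\big(p_k\det H_j^{1/d}\big)^r\dd t.
\]
H\"older's inequality gives
\[
\sum_j\alpha_j^{1/r}n_j^{-2/d}\ge\Big(\sum_j\alpha_j\Big)^{1/r}\Big(\sum_jn_j\Big)^{-2/d}.
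\]
Letting $\sigma\to0$, then $J\to\infty$, then $\eta\to0$ proves (\ref{low}).

\subsubsection*{The case of equality}
By (\ref{univ}), the left sides of (\ref{up}) and (\ref{low}) are equal and finite. So $\Phi(\Id+G)\le\Phi(\Id)+\Phi(G)$, and all three terms are finite because $\Phi$ is monotone. The opposite inequality follows from two classical ones:
\begin{itemize}
\item $\det(\Id+G)^{1/d}\ge1+\det G^{1/d}$, with equality only if $G$ is a multiple of the identity.
\item $\|h_1+h_2\|_r\ge\|h_1\|_r+\|h_2\|_r$ for $h_1,h_2\ge0$, since $r<1$, with equality only for proportional functions.
\end{itemize}
Both must be equalities. Hence there is a number $c(x)$ such that $G_k=c(x)\Id$ almost everywhere on $\{p_k>0\}$, for every $k$.

Almost every $y\in B_k$ belongs to some $A_l$, at a value of $t$ where $G_l=c(x)\Id$. At that value, $u_k=u_l$ and $s_k=s_l$. Two smooth functions have the same derivative almost everywhere on the set where they agree. Thus $G_k=c(x)\Id$ almost everywhere on $O_k$, and everywhere by continuity. Continuity also extends the identity to all $x\in\mathcal X$, and $c(x)>0$ by A3.

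With $M=(\partial^2u/\partial x_i\partial t_j)_{i,j}$, we have shown that on every chart
\begin{equation}
e^{u}\,M^TW(x)\,M=c(x)\,\Id.
\label{iso}
\end{equation}
For $m=d=1$ this says that (\ref{lambda}) is independent of $x$. For $d\ge2$ it also constrains the cell shapes, in the spirit of the whiteness of optimal lattice quantizers \cite{ZF}.

\subsection*{Solution of the condition}
The next computation adapts the classical proofs of Liouville's theorem on conformal maps. That theorem needs $d\ge3$, but the factor $e^u$ in (\ref{iso}) makes the argument work for every $d\ge1$.

Fix a point $y_0$ in one of the charts and set
\[
\theta(x)=\nabla_tu(y_0;x),\qquad v(y;x)=u(y;x)-u(y_0;x).
\]
The square matrix $M$ is invertible, so (\ref{iso}) can be rewritten as $e^uMM^T=cW^{-1}$. At $y_0$ we have $M^T=D\theta$. Hence $\theta$ is a local coordinate system near every point of $\mathcal X$, and
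\begin{equation}
cW^{-1}=e^{u(y_0;x)}D\theta^TD\theta.
\label{weight}
\end{equation}

Let subscripts denote derivatives in these coordinates, and let $n=\nabla_tv$. Then $e^uMM^T=cW^{-1}$ becomes
\[
n_i\cdot n_j=e^{-v}\delta_{ij}.
\]
Differentiating and permuting the indices, we get
\[
2\,n_{ij}\cdot n_l=-e^{-v}\left(v_i\delta_{jl}+v_j\delta_{il}-v_l\delta_{ij}\right).
\]
The vectors $n_l$ form an orthogonal basis, so
\[
n_{ij}=-\tfrac12\Big(v_in_j+v_jn_i-\delta_{ij}\sum_lv_ln_l\Big).
\]
This states that the gradient in $t$ of
\[
v_{ij}+\tfrac12v_iv_j-\tfrac14\delta_{ij}|\nabla_\theta v|^2
\]
is zero. This quantity is smooth on all of $\mathcal Y$, and it does not depend on $\zeta$ in the charts. The charts cover a dense subset of the connected set $\mathcal Y$, so the quantity is independent of $y$. It vanishes at $y_0$, hence everywhere.

For $w=e^{v/2}$ we obtain
\[
w_{ij}=2\alpha\,\delta_{ij},\qquad\alpha=\frac{|\nabla_\theta w|^2}{4w}.
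\]
These two relations give $\nabla_\theta\alpha=0$. Thus, for fixed $y$, we have locally $w=\beta+2\theta\cdot T+\alpha|\theta|^2$ with $|T|^2=\alpha\beta$. The coefficients $\alpha$, $\beta$ and $T$ are locally constant in $x$, hence constant on $\mathcal X$. At $x_0$ we have $\theta=0$ and $w=1$, so $\beta=1$. Differentiating at $x_0$ gives $T(y)=[t(y)-t(y_0)]/4$. Therefore
\begin{equation}
f(y;x)=f(y;x_0)\,e^{u(y_0;x)}\left[1+2\theta\cdot T+|\theta|^2|T|^2\right]^2.
\label{affine}
\end{equation}

Now use the stereographic projections
\[
a=\frac{(2\theta,\,1-|\theta|^2)}{1+|\theta|^2},\qquad\xi=\frac{(2T,\,1-|T|^2)}{1+|T|^2}.
\]
The bracket in (\ref{affine}) equals $\frac12(1+|\theta|^2)(1+|T|^2)(1+a\cdot\xi)$. This gives (\ref{quartic}) with $g\propto f(\cdot;x_0)(1+|T|^2)^2$. The function $g$ is integrable, because the sum of $(1+a\cdot\xi)^2$ over two distinct values of $a$ is bounded below on the sphere. Also, $\xi$ has a density because $t$ has one. Finally, stereographic projection is conformal, so (\ref{weight}) gives (\ref{matched}).

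\subsection*{A universal sequence for a quartic family}
Conversely, assume (\ref{quartic}) and (\ref{matched}). We do not need A1--A3 here, so $f$ may vanish. Consider the inversion
\[
J_a(\xi)=\frac{\xi+a}{|\xi+a|^2}.
\]
It maps $\mathbb S^d\setminus\{-a\}$ onto the hyperplane $\{s:a\cdot s=1/2\}$, and
\begin{equation}
|J_a(\xi)-J_a(\xi')|=\frac{|\xi-\xi'|}{|\xi+a|\,|\xi'+a|}.
\label{inv}
\end{equation}
The score is $4Da^TJ_a(\xi)$ plus a constant, and $Da(Da^TDa)^{-1}Da^T$ is the orthogonal projector onto $a^\perp$. Summing over the cells $q$, we get
\begin{equation}
L(Q;x)=\frac{4\omega}{Z}\sum_q\min_b\int_q|J_a(\xi)-b|^2\,|\xi+a|^4g\dd y.
\label{lossq}
\end{equation}

By (\ref{inv}), the Jacobian of $J_a$ is $|\xi+a|^{-2d}$. The image of the measure $|\xi+a|^4\gamma$ thus has density $p=|\xi+a|^{4+2d}\gamma$, and its fourth moment is finite. Since $(4+2d)r=2d$, the powers of $|\xi+a|$ cancel in $\int p^r$, and $\|p\|_r=\|\gamma\|_r$. So (\ref{zador}) yields
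\begin{equation}
L_N^\star(x)\sim\frac{4\omega(x)}{Z(x)}\,c_d\|\gamma\|_r\,N^{-2/d}.
\label{opt}
\end{equation}

Let $\mu(\delta)$ be the largest $\gamma$-mass of a ball of radius $2\sqrt\delta$, so that $\mu(\delta)\to0$ as $\delta\to0$. Take an optimal codebook for $\gamma$ on the sphere with $N-N'$ points. Add a net of $N'$ points, so that every point of the sphere is within $\delta=O(N'^{-1/d})$ of a codeword. If $N'/N$ tends to zero slowly enough, then $\delta^2\mu(\delta)=o(N^{-2/d})$.

Let $Q_N$ assign $\xi(y)$ to its nearest codeword $e$. We bound the integrand of (\ref{lossq}) using (\ref{inv}).
\begin{itemize}
\item If $|e+a|\ge\sqrt\delta$, take $b=J_a(e)$. The integrand is at most $(1+\sqrt\delta)^2|\xi-e|^2g$.
\item If $\delta\le|e+a|<\sqrt\delta$, the same choice gives at most $4\delta^2g$.
\item If $|e+a|<\delta$, take $b=0$. Again we get at most $4\delta^2g$.
\end{itemize}
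The cells of the last two types lie within $2\sqrt\delta$ of $-a$. Hence the sum in (\ref{lossq}) is at most
\[
(1+\sqrt\delta)^2\,\esp_g|\xi-e|^2+4\delta^2\mu(\delta).
\]
By Zador's theorem on the sphere, this is at most $(c_d\|\gamma\|_r+o(1))N^{-2/d}$, for all $a$ at once. In view of (\ref{opt}), the sequence is universal.

\subsection*{The models that need no feedback}
We have proved the following answer to question i).

\begin{theorem}
\label{th1}
Under A1--A3, a universal sequence exists if and only if the family is quartic and the weight is matched. For the necessity, it is enough that (\ref{univ}) hold along a subsequence, on a dense set of parameters. For $d=1$ the condition is that
\begin{equation}
f(y;x)=f(y;x_0)\,\frac{[1+\theta(x)T(y)]^4}{Z(x)}
\label{scalar}
\end{equation}
for some smooth functions $\theta$, $T$ and $Z$.
\end{theorem}

\paragraph*{Remarks}
\begin{enumerate}[i)]
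\item The universal quantizer is an ordinary quantizer for the \emph{reconstruction} of $\xi$ under $g$. The factor $|\xi+a|^4$ in the PDF exactly cancels the squared sensitivity of the score.
\item Giving different fixed quantizers to different sensors does not enlarge the class. Suppose that their average loss satisfies (\ref{univ}), and let $\mathcal D=\{x_j\}$. The average of $\sum_j2^{-j}\min\{1,L(Q;x_j)/L_N^\star(x_j)-1\}$ over the sensors tends to zero. Picking for each $N$ a quantizer that is no worse than average gives (\ref{univ}) on $\mathcal D$.
\item Let $m=d=1$. The passage from (\ref{iso}) to (\ref{affine}) shows that the interval density (\ref{lambda}) is independent of $x$ only for the families (\ref{scalar}), even if the score is not monotone. For these families, $\lambda^\star\propto[T'(y)^2f(y;x_0)]^{1/3}$.
\item In (\ref{scalar}), the functions $f^{1/4}$ lie in a plane. These are the one-dimensional $\alpha$-families of information geometry \cite{AN} with $\alpha=1/2$, whereas exponential families have $\alpha=1$.
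\end{enumerate}

\section{Application of the results}

\subsection{Location, scale and exponential families}
In a quartic family, the functions $\sqrt{f(\cdot;x)}$ span a space of dimension at most $d+2$. Under A1--A3, this excludes a universal sequence, for every weight, in the following models.
\begin{itemize}
\item \emph{Models with a location parameter.} Distinct translates of a nonzero $L^2$ function are linearly independent, as the Fourier transform shows.
\item \emph{Models with a scale parameter.} Dilations are translations in $\log|y|$, so the same argument applies.
\item \emph{Exponential families.} The functions $e^{x\cdot T/2}$ are linearly independent when the natural statistic $T$ has a density.
\end{itemize}
The dependence on the parameter found in \cite{FB} for Gaussian and Student-t noise is thus shared by every smooth noise, and no choice of cells removes it.

Nor can it be removed by quantizing a block $y=(y_1,\dots,y_n)$ of $n\ge2$ independent and identically distributed measurements. For such a block, $f(y;x)^n=\prod_jf(y_j,\dots,y_j;x)$. If the block model were quartic, then for each $y$ we would have
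\[
[1+a\cdot\xi(y)]^n\propto\prod_j\left[1+a\cdot\xi(y_j,\dots,y_j)\right]
\]
for $a$ in an open subset of the sphere, hence for all $a$ by analyticity. Comparing zeros gives $\xi(y)=\xi(y_j,\dots,y_j)$ for every $j$. Then $\xi$ is constant, which is impossible.

\subsection{Phase estimation}
On the circle there is a quartic location family:
\[
f(y;x)=\frac4{3\pi}\cos^4\frac{y-x}2,\qquad I_c=\frac43.
\]
It has the form (\ref{quartic}) with uniform $\gamma$ and $Z=3/2$. The quantizer with $N$ equal arcs is an optimal codebook for $\gamma$, and it is already a net with $\delta\le\pi/N$. The converse part of the proof shows that it is universal, with
\[
I_q=\frac43\left[1-\frac{2\pi^2}{3N^2}+o(N^{-2})\right]
\]
at every phase. For this noise, a fixed uniform quantizer is asymptotically as good as any tuned non-uniform one.

\subsection{Vector parameters with relative loss}
A natural weight is $W=I_c^{-1}$, assumed continuous. It makes the loss invariant under reparametrization, and the loss is then the first-order decrease of $\log\det I_q$. We show that for $d\ge2$, a universal sequence exists if and only if (\ref{quartic}) holds with
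\begin{equation}
\esp_g[\xi]=0,\qquad\esp_g[\xi\xi^T]=\frac{\Id}{d+1}.
\label{design}
\end{equation}

We first normalize the representation. Apply a Lorentz transformation $\Lambda$ that preserves the forward cone to $(1,\xi)$, and apply $\Lambda^{-T}$ to $(1,a)$. The images are positive multiples of vectors of the same form, and the multiples can be absorbed in $g$ and $Z$. So (\ref{quartic}) is preserved. So is (\ref{matched}), because the induced map of the sphere is conformal.

The positive definite matrix $\esp_g[(1,\xi)(1,\xi)^T]$ is transformed by congruence, up to a scalar, and it can be diagonalized simultaneously with the Lorentz form. We may therefore assume that $\esp_g\xi=0$ and that $\Sigma=\esp_g[\xi\xi^T]$ is diagonal. Then $Z=1+a^T\Sigma a$, and the FI in a direction $e\perp a$ is
\[
\frac{4\,e^T\Sigma e}{Z}-\frac{4\,(e^T\Sigma a)^2}{Z^2}.
\]

The weight is matched when this form is a multiple of $|e|^2$ for all $a$ in the open set $a(\mathcal X)$. By analyticity, this then holds for all $a$. Taking $a$ to be a coordinate vector shows that any $d$ of the $d+1$ eigenvalues of $\Sigma$ are equal. Since $d\ge2$, all are equal, which gives (\ref{design}). Conversely, (\ref{design}) gives
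\[
I_c=\frac4{d+2}\,Da^TDa,
\]
so the weight is matched. In particular, feedback can be dispensed with only if the Fisher metric has constant curvature $(d+2)/4$.

\section{The gain of the adaptive approach}
\label{sec:gain}
We now answer question ii) for $m=d=1$ and $W=1$. Let $\mathcal Y$ be a bounded interval. Assume that $f$ is smooth and positive, and that $\partial S/\partial y\ne0$, on $\overline{\mathcal Y}\times\mathcal X$. For a compact interval $\mathcal X_0\subset\mathcal X$ with nonempty interior, define
\[
R_N=\inf_Q\ \sup_{x\in\mathcal X_0}\left[\frac{L(Q;x)}{L_N^\star(x)}-1\right],
\]
where $Q$ ranges over all quantizers with $N$ cells. A uniform quantizer shows that $R_N$ is bounded. If $\liminf R_N=0$, Theorem~\ref{th1} shows that the family is quartic on the interior of $\mathcal X_0$.

It remains to study that case. By (\ref{affine}) and continuity, (\ref{scalar}) holds on $\overline{\mathcal Y}\times\mathcal X_0$, with $\theta'\neq0$, $T'\ne0$ and $1+\theta T>0$. Changing both signs if necessary, we take $T'>0$. In this section, $t$ denotes $T(y)$ and $g(t)$ its PDF under $P_{x_0}$. We use the companded coordinate $z\in[0,1]$ defined by
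\[
\frac{\mathrm dz}{\mathrm dt}=\lambda=\frac{g^{1/3}}C,\qquad C=\int g^{1/3}\dd t.
\]
Thus $z$ is the distribution function of $\lambda^\star$. Norms, inner products and variances of functions of $z$ refer to the uniform law on $[0,1]$.

\subsection{Loss of one interval}
The score is $4\theta't/(1+\theta t)$ plus a constant. An interval $q$ therefore contributes $16\theta'^2\ell_\theta/Z$ to the loss, where
\[
\ell_\theta=\frac{\iint_{q\times q}(t-t')^2(1+\theta t)^2(1+\theta t')^2g(t)g(t')\dd t\dd t'}{2\int_q(1+\theta t)^4g(t)\dd t}.
\]
Let $q$ have midpoint $z$ and length $\delta$ in the companded coordinate. Rescaling $q$ to $[-\frac12,\frac12]$ shows that $\ell_\theta/\delta^3$ is smooth, positive and even in $\delta$. Its value at $\delta=0$ is $g/(12\lambda^3)=C^3/12$. The contribution of $q$ is thus
\begin{equation}
\kappa(x)\left[\delta^3+\delta^5\Psi_x(z,\delta)\right],\qquad\kappa=\frac{4\theta'^2C^3}{3Z},
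\label{cell}
\end{equation}
with $\Psi$ smooth on a compact domain. We need the dependence of $\psi_x(z)=\Psi_x(z,0)$ on $x$.

Let $\Delta$ be the length of $q$ in the coordinate $t$. Let $p$, $\bar t$ and $m_j$ be its mass, centroid and central moments under $g$, and let $k=\theta/(1+\theta\bar t)$. Up to relative errors $o(1)$ in $p$, $m_2$, $m_4$ and an error $o(\Delta^4)$ in $m_3$,
\[
p=g\Delta,\quad m_2=\frac{\Delta^2}{12},\quad m_3=-\frac{g'\Delta^4}{120\,g},\quad m_4=\frac{\Delta^4}{80}.
\]
Substituting $1+\theta t=(1+\theta\bar t)[1+k(t-\bar t)]$ gives
\begin{align*}
\frac{\ell_\theta}p&=\frac{m_2+2km_3+k^2(m_4-3m_2^2)+O(\Delta^6)}{1+6k^2m_2+O(\Delta^4)}\\
&=m_2+2km_3+k^2(m_4-9m_2^2)+O(\Delta^6).
\end{align*}
As $\ell_0=pm_2$ exactly, we obtain
\[
\ell_\theta-\ell_0=-\frac{\Delta^5}{60}\left(g'k+3gk^2\right)+o(\Delta^5).
\]
Now use $\Delta\sim\delta/\lambda$, $g=C^3\lambda^3$ and $\mathrm dk/\mathrm dt=-k^2$:
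\begin{align}
\psi_x-\psi_{x_0}&=-\frac3{5\lambda^2}\Big(k^2+k\frac{\lambda'}\lambda\Big)\nonumber\\
&=\frac35\,\partial_z^2\log(1+\theta t)=\frac3{20}\,\partial_z^2u,
\label{psi}
\end{align}
where $u=\log[f(\cdot;x)/f(\cdot;x_0)]$ as before.

\subsection{Interval quantizers}
Consider thresholds $0=z_0\le\dots\le z_N=1$, with lengths $\delta_i=(1+\varepsilon_i)/N$ and midpoints $\bar z_i$. Let $\nu$ be the step function equal to $N^2\varepsilon_i$ on $(\frac{i-1}N,\frac iN]$, and let $V(z)=\int_0^z\nu$. Then $V(0)=V(1)=0$ and
\begin{equation}
z_i=i/N+N^{-2}V(i/N).
\label{thr}
\end{equation}
Let $U$ be the quantizer with $\nu=0$. By (\ref{cell}) and $\sum_i\varepsilon_i=0$,
\begin{equation}
\frac{L(Q;x)-L(U;x)}{\kappa(x)}=N^{-3}\sum_i\varepsilon_i^2(3+\varepsilon_i)+\mathcal E,
\label{diff}
\end{equation}
where $\mathcal E$ is the change in $\sum_i\delta_i^5\Psi_x(\bar z_i,\delta_i)$ between $U$ and $Q$. The estimates of this subsection are uniform in $x\in\mathcal X_0$.

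We first show that
\begin{equation}
L(Q;x)\le L(U;x)+O(N^{-6})\ \Longrightarrow\ \|\nu\|_2=O(1).
\label{coer}
\end{equation}
Each interval contributes at least a constant times $\delta_i^3$. So $\sum\delta_i^3=O(N^{-2})$, $\max\delta_i=O(N^{-2/3})$ and $\mathcal E=O(N^{-10/3})$. Since $\varepsilon_i\ge-1$, (\ref{diff}) gives $\sum\varepsilon_i^2=O(N^{-1/3})$, and therefore $\max|\varepsilon_i|\to0$.

By (\ref{thr}), each midpoint moves by at most $N^{-2}\|\nu\|_2$. The mean value theorem now gives $\mathcal E=O(N^{-6}\|\nu\|_2)$. The first term in (\ref{diff}) is at least $2N^{-6}\|\nu\|_2^2$, which proves (\ref{coer}).

When $\|\nu\|_2=O(1)$, we have $\max|\varepsilon_i|=O(N^{-3/2})$. A first-order Taylor expansion of $\mathcal E$ in the lengths and the midpoints shows that $N^6$ times (\ref{diff}) equals
\[
3\|\nu\|_2^2+5\langle\psi_x,\nu\rangle+\langle\psi_x',V\rangle+o(1).
\]
Integration by parts gives $\langle\psi_x',V\rangle=-\langle\psi_x,\nu\rangle$. With $\psi_x^\circ=\psi_x-\int\psi_x$, the expression becomes
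\[
3\left\|\nu+\tfrac23\psi_x^\circ\right\|_2^2-\tfrac43\|\psi_x^\circ\|_2^2+o(1).
\]

The score is monotone, so the nearest-neighbor rule shows that $L_N^\star(x)$ is an infimum over interval quantizers. By (\ref{coer}), only bounded $\nu$ need be considered, and step functions can make the first square $o(1)$. Since $L_N^\star\sim\kappa N^{-2}$, we obtain, for bounded $\|\nu\|_2$,
\begin{equation}
N^4\left[\frac{L(Q;x)}{L_N^\star(x)}-1\right]=3\left\|\nu+\tfrac23\psi_x^\circ\right\|_2^2+o(1).
\label{regret}
\end{equation}
Taking for $\nu$ the cell averages of a fixed function gives
\begin{equation}
\limsup N^4R_N\le\inf_{\int\nu=0}\ \max_{x\in\mathcal X_0}3\left\|\nu+\tfrac23\psi_x^\circ\right\|_2^2.
\label{minimax}
\end{equation}

\subsection{Arbitrary cells}
Cells that are not intervals could in principle serve several parameter values better. We show that they do not. Take arbitrary quantizers $Q=Q_N$ whose worst relative excess loss is $O(N^{-4})$, along a subsequence that attains $\liminf N^4R_N$.

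Fix $x$. Let $b_i$ be the conditional means of $S(\cdot;x)$ on the cells of $Q$, and let $Q^x$ assign each point to the $b_i$ nearest to its score. This is an interval quantizer, and
\begin{equation}
L_N^\star(x)\le L(Q^x;x)\le\esp_x\min_i(S-b_i)^2\le L(Q;x).
\label{chain}
\end{equation}
The extreme terms differ by $O(N^{-6})$. By (\ref{coer}), the step function $\nu^x$ of $Q^x$ is bounded in $L^2$, and $Q^x$ has $N$ intervals of length $(1+o(1))/N$.

The gap in the middle inequality of (\ref{chain}) is $O(N^{-6})$. So each $b_i$ is within $O(N^{-5/2})$ of the conditional mean of $S$ on its interval. Consequently, consecutive values $b_i$ are at least a constant times $1/N$ apart.

Put $\eta=N^{-7/3}$. Consider a point at distance at least $\eta$ from the thresholds of $Q^x$ at which $Q\ne Q^x$. There, the squared error of $Q$ exceeds the minimum by at least a constant times $\eta/N$. The gap in the last inequality of (\ref{chain}) is $O(N^{-6})$, so such points have total measure $O(N^{-5}/\eta)=o(\eta)$.

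Now take two parameters $x$ and $x'$. By (\ref{thr}), the $i$th thresholds $z_i^x$ and $z_i^{x'}$ are both within $O(N^{-2})$ of $i/N$. Suppose that they differ by more than $3\eta$. The two intervals $z_i^x\pm[\eta,2\eta]$ then lie in different cells of $Q^x$ and in the same cell of $Q^{x'}$, at distance at least $\eta$ from all thresholds. The first fact forces $Q$ to take different values on most of the two intervals. The second forces it to take the same value. This is impossible for large $N$.

It follows that $\|V^x-V^{x'}\|_\infty\le3N^{-1/3}$ for large $N$. Pass to a subsequence along which $\nu^{x_0}$ converges weakly in $L^2$ to some $\nu$. Then $\nu^x$ converges weakly to the same $\nu$ for every $x$. By (\ref{regret}), (\ref{chain}) and weak lower semicontinuity of the norm,
\[
\liminf N^4R_N\ge3\left\|\nu+\tfrac23\psi_x^\circ\right\|_2^2\quad\text{for all }x\in\mathcal X_0.
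\]
Thus $N^4R_N$ converges to the right side of (\ref{minimax}).

\subsection{The two possible orders}
By (\ref{psi}), $\frac23\psi_x$ equals $\frac1{10}\partial_z^2u$ plus a function that does not depend on $x$. That function can be absorbed in $\nu$, which gives formula (\ref{const}) below.

This limit cannot vanish. If it did, the triangle inequality would make $\partial_z^2u$ constant in $z$ for every $x\in\mathcal X_0$. The functions $\log(1+\theta t)$ would then be quadratic polynomials in $z$ for a whole interval of values of $\theta$. But for distinct nonzero $\theta$ they are linearly independent, since their derivatives in $t$ have distinct poles. We have proved the answer to question ii).

\begin{theorem}
\label{th2}
Under the assumptions of this section, exactly one of the following holds.
\begin{enumerate}[a)]
\item The family is not quartic on the interior of $\mathcal X_0$, and $0<\liminf R_N\le\limsup R_N<\infty$.
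\item The family is quartic there, and
\begin{equation}
\lim_{N\to\infty}N^4R_N=\frac3{100}\inf_{h\in L^2}\max_{x\in\mathcal X_0}\var\left[\partial_z^2u(z;x)-h(z)\right],
\label{const}
\end{equation}
which is strictly positive.
\end{enumerate}
\end{theorem}

Since $L_N^\star$ has order $N^{-2}$, the theorem has two consequences for $N=2^{N_B}$.
\begin{itemize}
\item The FI gained by tuning has order $2^{-2N_B}$ or $2^{-6N_B}$. No model in this class has any other order.
\item For all large $N$, no quantizer is exactly optimal on the whole of $\mathcal X_0$, even in a quartic family.
\end{itemize}

\section{Conclusions}
We have determined the smooth models in which a fixed quantizer loses asymptotically as little FI as one tuned to the true parameter. In every dimension they are the quartic families (\ref{quartic}) with a matched weight, and the universal quantizer is a reconstruction quantizer on a sphere. Location families on $\R^m$, scale families, exponential families and blocks of independent measurements are never of this type. A phase observed in $\cos^4$ noise is.

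For scalar measurements with bounded support and monotone score, the gain from tuning has one of two orders, and we obtained its exact constant in the quartic case.

Three cases are not covered. The first is a parameter of higher dimension than the measurement, as in joint location and scale estimation from scalar samples, where (\ref{iso}) is replaced by a weaker condition. The second is a non-smooth density, such as the Laplacian. The third is the analogue of Theorem~\ref{th2} for $d\ge2$, which appears to need finer information on optimal cells than Zador's theorem provides.

\end{document}
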